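\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EOL}{\textsc{End-of-Line}}

\begin{document}
\sloppy

\title{Nonlinear Duality in Fixed Dimension:\\
Conditional Lower Bounds for Scarf's Lemma with Few Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bludov recently showed that linear programming duality and Scarf's core
theorem follow from one complementary slackness theorem for $m$ perturbed
inequalities in $n$ variables. Without perturbations, a complementary pair can
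be found in $O(m)$ operations for each fixed $n$. We ask whether this survives
the perturbation, and study the case of an $n$-player cooperative game given by
a list of $m$ outcomes.

Assume that \EOL{} on circuits with $N$ gates requires time $2^{\Omega(N)}$, a
sharp form of the exponential time hypothesis for PPAD. We prove that finding a
point of the fractional core then requires time $m^{\Omega(n)}$ when coalitions
have at most four players, and $m^{\Omega(n/\log n)}$ when they have at most
three. The first bound also holds for Nash equilibria of $n\times m$ bimatrix
games. Without any hypothesis, we show that time $m^{n/3}\log^{O(1)}m$ suffices
for the cooperative problem for fixed $n\geq3$. We also show that this problem
is fixed-parameter tractable in $n$ if and only if \EOL{} for circuits of table
look-ups is fixed-parameter tractable in the number of gates.
\end{abstract}

\section{Introduction}

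Linear programs with few variables are easy to solve, however many constraints
they have. Their duality theory, on the other hand, does not depend on
linearity. The following two theorems make these statements precise.

\begin{theorem}[Megiddo \cite{Megiddo}]
\label{Megiddo}
For each fixed $n$, a linear program with $n$ variables and $m$ constraints can
be solved in $O(m)$ arithmetic operations.
\end{theorem}

\begin{theorem}[Bludov {\cite[Theorem~3]{Bludov}}]
\label{Bludov}
Let $a_1,\ldots,a_m$ span $\mathbb{R}^n$ and have positive scalar product with
a vector $h$. Let $b_e\in\mathbb{R}$, and let $r_e:\mathbb{R}^n\to\mathbb{R}$
be continuous and invariant under translation along $h$. Suppose that, on
$h^\perp$, we have $\max\{r_e(x),0\}=o(\|x\|)$ for all $e$, and
$r_e(x)=o(\|x\|)$ for a subfamily whose vectors generate
$\operatorname{cone}\{a_1,\ldots,a_m\}$. Then for every $c$ in this cone there
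are $x$ and $\lambda\geq0$ such that
\[
 \sum_e\lambda_ea_e=c,\qquad \langle a_e,x\rangle\geq b_e+r_e(x)
 \quad\text{for all }e,
\]
with equality whenever $\lambda_e>0$.
\end{theorem}

Theorem~\ref{Megiddo} extends to many nonlinear optimization problems
\cite{Clarkson,MSW}. Those extensions use the fact that a solution is
determined by a bounded number of constraints. In Theorem~\ref{Bludov}, too,
only $n$ coefficients need be positive. One may therefore ask whether its pair
$(x,\lambda)$ can be found in time $f(n)m$, or at least $f(n)m^{O(1)}$, when
each perturbation is simple. We study this question for the perturbations that
give Scarf's lemma \cite{Scarf}.

\begin{definition}[Listed games and their solutions]
A \emph{listed game} on the players $[n]=\{1,\ldots,n\}$ is a list of $m$
\emph{outcomes} $e=(S_e,v_e)$, where $\emptyset\neq S_e\subseteq[n]$ is a
coalition and $v_e\in\{0,\ldots,m\}^{S_e}$ is a payoff vector. The list
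includes the $n$ \emph{singletons} $(\{i\},0)$. A \emph{solution} consists of
$x\in\mathbb{R}^n$ and weights $\lambda_e\geq0$ with the following properties.
\begin{itemize}
\item[(F)] \emph{Feasibility.} Every $e$ has a member $i\in S_e$ with
$x_i\geq v_{e,i}$.
\item[(B)] \emph{Balance.} $\sum_e\lambda_e\one_{S_e}=\one_{[n]}$.
\item[(C)] \emph{Complementary slackness.} If $\lambda_e>0$, then
$x_i\leq v_{e,i}$ for all $i\in S_e$.
\end{itemize}
\end{definition}

The vectors $x$ that occur in solutions form the \emph{fractional core}
\cite{BludovMusin}. Solutions are exactly the pairs of Theorem~\ref{Bludov} for
$h=c=\one_{[n]}$ and
\[
 a_e=\one_{S_e},\qquad b_e=\sum_{i\in S_e}v_{e,i},\qquad
 r_e(x)=|S_e|\min_{i\in S_e}(v_{e,i}-x_i)-\sum_{i\in S_e}(v_{e,i}-x_i).
\]
Here $r_e\leq0$, the singletons are unperturbed, and $r_e$ has only $|S_e|$
affine pieces. The existence of a solution is also Scarf's lemma for the
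$n\times m$ incidence matrix of the game.

Kintali, Poplawski, Rajaraman, Sundaram and Teng \cite{Kintali} proved that
finding a solution is PPAD-complete. Cs\'aji proved this for coalitions of size
three \cite{Csaji22}, and recently for unimodular hypergraphs \cite{Csaji26}.
Polynomial algorithms are known for coalitions of size two
\cite{Tan,AharoniFleiner,CechlarovaFleiner} and for network hypergraphs
\cite{ChandrasekaranKalathur}. These hardness results have $n$ and $m$
polynomially related, so they are compatible even with a running time of
$2^nm$. Fixed-point problems are PPAD-complete in dimension two
\cite{ChenDeng}, but there the input is a circuit describing an exponentially
large grid. We know of no earlier lower bound that excludes time $f(n)m^{O(1)}$
for an explicit list.

Some hypothesis is needed for such a bound, since the problem lies in PPAD. An
instance of \EOL{} \cite{Papadimitriou} is a pair of maps
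$\sigma,\pi:\{0,1\}^d\to\{0,1\}^d$ with $\pi(0)=0\neq\sigma(0)$. They are given
by Boolean circuits of fan-in two with $N$ gates in total, inputs included. An
\emph{answer} is a vertex $u$ with $\pi(\sigma(u))\neq u$, or a vertex $u\neq0$
with $\sigma(\pi(u))\neq u$. We consider two forms of the exponential time
hypothesis for PPAD.
\begin{itemize}
\item[(H1)] For some $\delta_0>0$, \EOL{} cannot be solved in time
$O(2^{\delta_0N})$.
\item[(H2)] For some $c_0>0$, \EOL{} cannot be solved in time
$2^{O(N/\log^{c_0}N)}$.
\end{itemize}
Hypothesis (H2) was proposed by Babichenko, Papadimitriou and Rubinstein
\cite{BPR}, and underlies Rubinstein's lower bound for approximate Nash
equilibria \cite{Rubinstein16}. Hypothesis (H1) is the stronger form without
the logarithmic loss. Both are unproved.

Our main result is an unconditional reduction. It compresses an arbitrary
instance of \EOL{} into a game with a prescribed small number of players.

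\begin{theorem}[Reduction to few players]
\label{Reduction}
There is an absolute constant $C$ with the following property. Given $k\geq2$
and an instance of \EOL{} with $N$ gates, one can construct in time
$(k2^{N/k})^C$ a listed game with $m\leq(k2^{N/k})^C$, of either of the
following kinds:
\begin{enumerate}
\item $n\leq Ck$, and all coalitions have at most four players;
\item $n\leq Ck\log k$, and all coalitions have at most three players.
\end{enumerate}
An answer to the instance can be recovered in polynomial time from any solution
of the game.
\end{theorem}

\begin{theorem}[Lower bounds]
\label{Lower}
\leavevmode
\begin{enumerate}
\item Assume \textup{(H1)}. There is $\gamma>0$ such that, for every
sufficiently large fixed $n$, listed games with coalitions of size at most four
cannot be solved in time $O(m^{\gamma n})$, and those with coalitions of size
at most three cannot be solved in time $O(m^{\gamma n/\log n})$. In particular,
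neither class can be solved in time $f(n)m^{O(1)}$, for any function $f$.
\item Assume \textup{(H2)}, and let $0<\xi<1$. Then listed games with
coalitions of size at most three cannot be solved in time
$2^{n^{O(1)}}m^{n^{1-\xi}}$.
\end{enumerate}
\end{theorem}

Thus, under (H1), Theorem~\ref{Megiddo} does not extend to
Theorem~\ref{Bludov}, even for perturbations with three affine pieces.

Scarf's algorithm takes $O(m^{\lfloor n/2\rfloor})$ pivots for fixed $n$,
because its primitive sets are faces of an $n$-dimensional polytope \cite{BPS}.
A reduction to Chan's algorithm for the volume of a union of orthants
\cite{Chan} gives a smaller exponent.

\begin{theorem}[Upper bound]
\label{Upper}
For each fixed $n\geq3$, every listed game can be solved in time
$m^{n/3}\log^{O(1)}m$.
\end{theorem}

Under (H1), the optimal exponent of $m$ is therefore $\Theta(n)$.

We can also say exactly what an algorithm with running time $f(n)m^{O(1)}$
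would amount to. A \emph{table circuit} over $W=\{0,\ldots,M-1\}$ is a circuit
whose gates are maps $W^2\to W$, each given by its table. \emph{Table} \EOL{}
is \EOL{} for maps $\sigma,\pi:W^k\to W^k$ given by table circuits with $q$
gates in total, inputs included.

\begin{theorem}[Equivalence]
\label{Equivalence}
The following statements are equivalent, where in each case $f$ stands for some
function.
\begin{enumerate}
\item Listed games can be solved in time $f(n)m^{O(1)}$.
\item Listed games with coalitions of size at most three can be solved in time
$f(n)m^{O(1)}$.
\item Table \EOL{} can be solved in time $f(q)M^{O(1)}$.
\end{enumerate}
\end{theorem}

Finally, the lower bound passes to two-player games in which one player has few
strategies.

\begin{corollary}[Unbalanced bimatrix games]
\label{Nash}
Assume \textup{(H1)}. There is $\gamma'>0$ such that, for every sufficiently
large fixed $n$, a Nash equilibrium of a rational bimatrix game with $n$ rows
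and encoding length $\ell$ cannot be found in time $O(\ell^{\gamma'n})$. This
holds even if the payoffs of the row player are $0$ and $1$.
\end{corollary}

Hermelin, Huang, Kratsch and Wahlstr\"om \cite{HHKW} studied such games with
the number of distinct payoff values as a second parameter.
Corollary~\ref{Nash} shows that, under (H1), a restriction of this kind has to
involve the payoffs of the column player.

In the reductions of \cite{Kintali}, the weights $\lambda_e$ carry the
information. In ours they only force certain constraints to be active, while
each payoff carries about $N/k$ bits. Several ingredients come from earlier
work. Grouping bits into $k$ blocks is the standard route to parameterized
lower bounds \cite{CHKX}, and a logarithmic loss for sparse instances is
familiar from \cite{Marx}. Surrounding a path by a tube is due to Hirsch,
Papadimitriou and Vavasis \cite{HPV}. Storing two copies of a vertex and moving
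one at a time is taken from Rubinstein \cite{Rubinstein18}. The step that
removes the logarithm is Lemma~\ref{Gather}. It assembles a word from
arbitrarily many other words with a constant number of equations, and creates
no spurious solutions.

Section~\ref{sec:Systems} turns systems of equations into games, and
Section~\ref{sec:Words} turns circuits into systems. Section~\ref{sec:Main}
proves Theorems~\ref{Reduction} and~\ref{Lower}, and Section~\ref{sec:Upper}
proves Theorems~\ref{Upper} and~\ref{Equivalence}. Bimatrix games are treated
in Section~\ref{sec:Nash}, and open questions in Section~\ref{sec:End}.

\section{Preliminaries: games that solve equations}
\label{sec:Systems}

From now on $\|\cdot\|$ is the maximum norm, and Lipschitz constants refer to
it. Logarithms are binary. For a compact interval $I$, write $[t]_I$ for the
point of $I$ nearest to $t$, and put $[t]=[t]_{[0,1]}$ for real $t$.

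Call an outcome \emph{used} if its weight is positive. A solution remains a
solution if each $x_i$ is replaced by the least payoff of $i$ in a used
outcome. Hence only the order of each player's payoffs matters. We may thus
describe games with rational payoffs, as long as no outcome pays a player less
than that player's singleton, and pass to ranks afterwards.

By (B) and (C), if $x_i\geq t$, then the outcomes paying $i$ at least $t$ have
total weight $1$. Together with (F), this gives the following rule:
\begin{equation}
\label{Saturation}
 \text{for every $e$ there is $i\in S_e$ such that}\quad
 \sum_{f:\ i\in S_f,\ v_{f,i}\geq v_{e,i}}\lambda_f=1.
\end{equation}

\begin{lemma}[Prescribed weights]
\label{Weights}
Let $\kappa_1,\ldots,\kappa_p$ be players of a game, and let $\delta=2^{-d}$
with an integer $d\geq1$. One can add $O(p+d)$ players and outcomes, with
coalitions of size at most three, so that each $\kappa_j$ belongs to exactly
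one added outcome, and this outcome has weight $\delta$ in every solution. The
other original players belong to no added outcome.
\end{lemma}

\begin{proof}
We add the outcomes in steps. An added player prefers the outcomes of earlier
steps to those of later steps, and all of them to the singleton. The player
$\kappa_j$ prefers the added outcome to all others. Say that a player has
\emph{residue} $w$ if the outcomes added so far that contain this player have
total weight $1-w$ in every solution of the final game. A \emph{fresh} player,
who belongs to none of them, has residue $1$.

(i) Join a player of residue $w$ with one or two fresh players in an outcome
$e$. Then $\lambda_e\leq w$ by (B), and $\lambda_e\geq w$ by
\eqref{Saturation}. The fresh players now have residue $1-w$.

(ii) Take three players $q_i$ of residue $w$, indexed modulo $3$. Let $e_i$
join $q_i$, $q_{i+1}$ and a fresh player, and let $q_i$ prefer $e_i$ to
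$e_{i-1}$. Condition (B) at $q_{i+1}$ gives
$\lambda_{e_i}+\lambda_{e_{i+1}}\leq w$. Each of the three possibilities in
\eqref{Saturation} for $e_i$ gives the reverse inequality. So all three weights
equal $w/2$. Applying (i) to the three new players produces three players of
residue $w/2$.

Starting with three fresh players, $d$ rounds of (ii) produce a player of
residue $\delta$. Join this player with $\kappa_1$ and a fresh player by (i).
A second use of (i) restores a player of residue $\delta$. Continue with
$\kappa_2,\ldots,\kappa_p$.
\end{proof}

\begin{definition}[Systems]
A \emph{system} on a compact interval $I$ has variables $z_1,\ldots,z_p$ and
one equation for each of them,
\begin{equation}
\label{System}
 z_j=F_j(z):=\max_{a\in A_j}g_{j,a}(z_a,z_{d_j}).
\end{equation}
Here $A_j$ is a nonempty set of indices, $d_j$ is an index, and the functions
$g_{j,a}:I^2\to I$ are $\Lambda$-Lipschitz for an integer $\Lambda\geq1$. An
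equation is \emph{simple} if $|A_j|=1$, and a system is simple if all its
equations are. An \emph{$\varepsilon$-solution} is a point $z\in I^p$ with
$|z_j-F_j(z)|\leq\varepsilon$ for all $j$.
\end{definition}

All functions used in this paper can be evaluated at rational points in time
polynomial in their descriptions.

\begin{proposition}
\label{SystemToGame}
Given a system on $[0,1]$ and $0<\varepsilon<1$, one can construct a listed
game with $O(p)$ players and $(p\Lambda/\varepsilon)^{O(1)}$ outcomes, each
solution of which yields an $\varepsilon$-solution of the system. Its
coalitions have at most four players, and at most three if the system is
simple. The construction takes time polynomial in $\Lambda/\varepsilon$ and the
size of the system.
\end{proposition}

\begin{proof}
\textbf{Part 1: Monotone equations.}
A \emph{literal} is an expression $z_a$ or $1-z_a$. A \emph{term} is a
$[0,1]$-valued function of some literals, nonincreasing in each of them
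separately. We first rewrite the system so that every right-hand side is a
maximum of terms.

Fix $j$ and write $g_a=g_{j,a}$, $d=d_j$. The function
\[
 \widehat g_a(\ell,\ell',\ell'')=
 \left[\frac{g_a(\ell,\ell'')+\Lambda(2-\ell-\ell'-\ell'')}{1+\Lambda}\right]
\]
is nonincreasing in each argument. Replace \eqref{System} by
\[
 y=\max_{a\in A_j}\widehat g_a(z_a,1-z_a,z_d),\qquad
 z_j=[(1+\Lambda)y-\Lambda(1-z_d)],
\]
where $y$ is a new variable. If $A_j=\{a\}$, use instead
\[
 y=\frac{g_a(z_a,z_d)+\Lambda(2-z_a-z_d)}{1+2\Lambda},\quad
 y'=\frac{z_a+z_d}2,\quad
 z_j=[(1+2\Lambda)y-2\Lambda(1-y')].
\]
Each term involves at most three literals, and at most two in the simple case.
The terms are $\Lambda'$-Lipschitz with $\Lambda'=O(\Lambda)$. If the new
equations hold within $\varepsilon/(6\Lambda)$, the old ones hold within
$\varepsilon$. We keep the notation $z_j=F_j(z)$, $j=1,\ldots,p$, for the new
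equations.

\medskip
\noindent\textbf{Part 2: The game.}
Let $\eta=1/\lceil24\Lambda\Lambda'/\varepsilon\rceil$, where we take
$\Lambda'\geq1$, and put $\Gamma=\eta\mathbb{Z}\cap[-1,2]$. For each $j$
introduce four players $\alpha_j,\bar\alpha_j,\zeta_j,\kappa_j$. The first two
are the \emph{literal players} of $z_j$ and $1-z_j$. The singleton of $\zeta_j$
pays $0$, and the other three singletons pay $-10$. Add the following outcomes:
\[
\begin{array}{llll}
 \text{pairs:}&(\alpha_j,\bar\alpha_j)&\text{receive }(t,\,1-t),
   &t\in\Gamma;\\
 \text{left tests:}&(\alpha_j,\zeta_j,\kappa_j)&\text{receive }(t,\,s,\,-s-t),
   &t\in\Gamma\cup\{3\},\ 0\leq s\in\Gamma;\\
 \text{right tests:}&(\bar\alpha_j,\zeta_j,\kappa_j)
   &\text{receive }(t,\,s,\,1-3s-t),
   &t\in\Gamma\cup\{3\},\ 0\leq s\in\Gamma.
\end{array}
\]
For each term $g(\ell_1,\ldots,\ell_r)$ of $F_j$, written with distinct
literals, and each $(t_1,\ldots,t_r)\in\Gamma^r$, add a \emph{reading}. It pays
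$t_i$ to the player of $\ell_i$ and $g([t_1],\ldots,[t_r])$ to $\zeta_j$.
Finally, apply Lemma~\ref{Weights} with the largest $\delta=2^{-d}$ such that
$p\delta\leq1/4$. The game has the stated size.

\medskip
\noindent\textbf{Part 3: Its solutions.}
Take a solution, write $x(\cdot)$ for its payoffs, and put $z_j=x(\zeta_j)$.

\smallskip
\noindent\textit{The weights of the tests.}
By (B) at $\kappa_j$, the tests of $j$ have total weight at most $1-\delta$.
So $\zeta_j$ has a used reading or singleton, whence $0\leq z_j\leq1$. Also
$x(\alpha_j)<3$, since only the tests of $j$ pay $\alpha_j$ that much.
Condition (F) for the left test with $(t,s)=(3,2)$ now gives
$x(\kappa_j)\geq-5$, so the singleton of $\kappa_j$ is unused. Hence the tests
of $j$ have total weight exactly $1-\delta$. By (B) at the players $\zeta_j$,
all readings of the game together have weight at most $p\delta\leq1/4$.

\smallskip
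\noindent\textit{The payoffs of the literal players.}
Fix $j$ and omit it from the notation. We claim that
\begin{equation}
\label{Literals}
 x(\alpha)\geq z-3\eta,\qquad x(\bar\alpha)\geq1-z-3\eta.
\end{equation}
Choose $s\in\Gamma\cap(z,z+\eta]$. Suppose that the first inequality fails, and
choose $t\in\Gamma\cap[z-3\eta,z-2\eta]$. Condition (F) for the pair $t$ and
the left test $(t,s)$ gives
\[
 x(\bar\alpha)\geq1-t,\qquad x(\kappa)\geq-z-\eta-t.
\]
By (C), a used right test would give $x(\kappa)\leq t-3z$. Then
$2t\geq2z-\eta$, contrary to the choice of $t$. So the right tests are unused,
the left tests have weight $1-\delta$, and the pairs have weight at most
$\delta$. Since $\delta+1/4<1$, the singleton of $\bar\alpha$ is used. This
contradicts $x(\bar\alpha)\geq1-t$.

If the second inequality fails, choose
$t\in\Gamma\cap[1-z-3\eta,1-z-2\eta]$. The pair $1-t$ and the right test
$(t,s)$ give $x(\alpha)\geq1-t$ and $x(\kappa)\geq1-3z-3\eta-t$. A used left
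test would give $x(\kappa)\leq t-1-z$, hence $2t\geq2-2z-3\eta$, which is
false. As before, the singleton of $\alpha$ is then used, a contradiction. This
proves \eqref{Literals}.

In particular, the singletons of $\alpha$ and $\bar\alpha$ are unused. Add the
equations (B) for these two players. The tests contribute $1-\delta$ and the
readings at most $1/2$, so some pair is used. Hence
$x(\alpha)+x(\bar\alpha)\leq1$. With \eqref{Literals}, this shows that the
payoff of each literal player is within $3\eta$ of the value of that literal.

\smallskip
\noindent\textit{The equations.}
If the singleton of $\zeta_j$ is used, then $z_j=0\leq F_j(z)$. Otherwise a
reading of $j$ is used. It has $t_i\geq\ell_i(z)-3\eta$, so monotonicity gives
$z_j\leq F_j(z)+3\eta\Lambda'$. Conversely, for any term $g$ of $F_j$ choose
$t_i\in\Gamma\cap(\ell_i(z)+3\eta,\ell_i(z)+4\eta]$. Condition (F) for this
reading can hold only at $\zeta_j$. Hence $z_j\geq F_j(z)-4\eta\Lambda'$. Since
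$4\eta\Lambda'\leq\varepsilon/(6\Lambda)$, the proof is complete.
\end{proof}

\section{Computing with words}
\label{sec:Words}

Let $M\geq2$, and call the elements of $W=\{0,\ldots,M-1\}$ \emph{words}. In
this section and the next, systems are on $I=[-R,R]$ with $R=100M^2$, and every
right-hand side is tacitly composed with $[\,\cdot\,]_I$. Rescaling to $[0,1]$
preserves $\Lambda$ and divides $\varepsilon$ by $2R$. We assume throughout
that $\varepsilon\leq1/100$.

A real number \emph{represents} a word if it is within $1/4$ of it. For vectors
this is meant coordinatewise. Let $\rho:\mathbb{R}\to[0,M-1]$ be the continuous
function that equals $u$ on the numbers representing $u$, is affine between
consecutive such intervals, and is constant beyond them. For a table
$T:W^2\to[0,M^2]$, let $\widetilde T(z,z')$ be the value of its piecewise
bilinear interpolation at $(\rho(z),\rho(z'))$. This function is
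$O(M^2)$-Lipschitz, and equals $T(u,u')$ when $(z,z')$ represents $(u,u')$.

\begin{definition}[Modules]
A \emph{module} for a map $\Phi:W^k\to W^k$ is a set of equations of the form
\eqref{System}, with $\Lambda=O(M^2)$. It has $k$ input variables, for which it
contains no equations, and $k$ output variables. Whenever its equations hold
within $\varepsilon$ and the inputs represent $u$, the outputs must be within
$\varepsilon$ of $\Phi(u)$.
\end{definition}

Nothing is required when the inputs do not represent words. A table circuit
with $q$ gates gives a simple module with $O(q)$ equations: replace each table
$T$ by $\widetilde T$, and pass each output through an identity table.

Now let $M=2^L$, so that a word consists of $L$ bits.

\begin{lemma}[Gathering bits]
\label{Gather}
Let $u_1,\ldots,u_r$ be variable words, and let $T$ be a word each bit of which
is a prescribed function of one of them. There are five equations, with
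$\Lambda=O(M^2)$ and five new variables, with the following property. If they
hold within $\varepsilon$ and $z_1,\ldots,z_r$ represent $u_1,\ldots,u_r$, then
the last new variable represents $T$.
\end{lemma}

\begin{proof}
For $0\leq b<L$, suppose that bit $b$ of $T$ is a function of $u_{a(b)}$.
Define a table $\varphi_b^+(u_{a(b)},i)$ to be $4^b$ if bit $b$ is $1$ in $T$
and $0$ in $i$, and to be zero otherwise. Define $\varphi_b^-$ in the same way,
with the two bit values exchanged. The equations are
\[
 w^\pm=\max_b\widetilde\varphi_b^\pm(z_{a(b)},y),\qquad
 w=w^+-w^-,\qquad y=[y+w]_I,\qquad y'=\rho(y).
\]
They have the form \eqref{System}, after merging the functions with the same
$a(b)$.

Suppose that $\rho(y)<T$. Write $\rho(y)=i+\theta$ with an integer $i<T$ and
$0\leq\theta<1$. For a word $j<T$, let $\omega(j)=4^b$, where $b$ is the most
significant bit in which $j$ and $T$ differ. Put $\omega(T)=0$. For $j\leq T$
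we have
\[
 \max_b\varphi_b^+(u_{a(b)},j)=\omega(j),\qquad
 \max_b\varphi_b^-(u_{a(b)},j)\leq\omega(j)/4.
\]
Put $\Omega=(1-\theta)\omega(i)+\theta\omega(i+1)$, and note that
$\Omega\geq\min\{1,T-\rho(y)\}$. The right-hand side for $w^+$ is at least
$\max\{(1-\theta)\omega(i),\theta\omega(i+1)\}\geq\Omega/2$. The one for $w^-$
is at most $\Omega/4$. Hence $w\geq\Omega/4-3\varepsilon$.

Since $y<M\leq R-1$, the equation for $y$ forces $w\leq\varepsilon$. Therefore
$\Omega\leq16\varepsilon$, and $T-\rho(y)\leq16\varepsilon$. The case
$\rho(y)>T$ is symmetric. So $|y'-T|\leq17\varepsilon<1/4$.
\end{proof}

\begin{lemma}
\label{Modules}
Let $k\geq2$, and let $\Phi:W^k\to W^k$ be given by a Boolean circuit with
$O(kL)$ gates. Then $\Phi$ has a module with $O(k)$ equations and a simple
module with $O(k\log k)$ equations. Both can be constructed in time
$(kM)^{O(1)}$.
\end{lemma}

\begin{proof}
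List the non-input gates in topological order, and append $kL$ gates that copy
the outputs. Cut the list into blocks of $L$ gates. After inserting dummy
gates, the number of blocks is a power of two, it is $O(k)$, and the last $k$
blocks are the outputs. The values of the gates of a block form its \emph{value
word}. A block reads at most $2L$ bits from the inputs and the earlier blocks.
Once these bits are stored in two words, one table computes the value word.

For the first module, obtain the two words from Lemma~\ref{Gather}. Each block
then needs eleven equations, and correctness follows by induction over the
blocks.

For the second, we build a table circuit by a recursion in the spirit of
universal circuits \cite{Valiant}. Suppose that a list of bits is stored in
order in $w$ words. Any prescribed sublist can be packed, in order, using at
most $2w$ table gates. Indeed, the pairs of a source word and a target word
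that share a bit form a chain in the product order. So there are at most $2w$
such pairs, and one gate transfers the bits of one pair.

For an interval $J$ of blocks, let $\operatorname{In}(J)$ be the list, in
topological order, of the earlier values read by gates of $J$. It fits in
$2|J|$ words. To compute the value words of $J$ from $\operatorname{In}(J)$,
split $J$ into halves $J_1,J_2$. The list $\operatorname{In}(J_1)$ is a sublist
of $\operatorname{In}(J)$. The list $\operatorname{In}(J_2)$ is a sublist of
$\operatorname{In}(J)$ followed by the values of $J_1$. So $J$ costs $O(|J|)$
gates in addition to the two recursive calls. For the interval of all blocks,
$\operatorname{In}(J)$ is a sublist of the input, and the total is
$O(k\log k)$.
\end{proof}

\section{Proofs of Theorems~\ref{Reduction} and~\ref{Lower}}
\label{sec:Main}

Let $\sigma,\pi:W^k\to W^k$ satisfy $\pi(0)=0\neq\sigma(0)$. We define a vector
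field $G$ on the points
$z=(y,y',s,t)\in\mathbb{R}^k\times\mathbb{R}^k\times\mathbb{R}\times\mathbb{R}$.
Put $\tau=[(1-s)/2]$, so that $\tau=0$ for $s\geq1$ and $\tau=1$ for $s\leq-1$.
If $y$ represents $u\in W^k$, let
\[
 \nu_1=\bigl(u-y,\ \ (1-\tau)u+\tau\sigma(u)-y',\ \ 3-\max\{|s|,-t\}\bigr).
\]
If $y'$ represents $v\in W^k$, let
\[
 \nu_2=\bigl((1-\tau)v+\tau\pi(v)-y,\ \ v-y',\ \ 3-\mu_v\bigr),\qquad
 \mu_v=\begin{cases}\max\{|s|,t\},&v\neq0,\\ s,&v=0.\end{cases}
\]
Finally, let $\nu_3=(-y,-y',3-s)$.

For $t\leq0$, the zeros of $\nu_1$ form one arc for each $u$, along which
$(y,y')$ moves from $(u,u)$ to $(u,\sigma(u))$. For $t\geq0$, the zeros of
$\nu_2$ form one arc from $(\pi(v),v)$ to $(v,v)$ for each $v\neq0$, and a
vertical ray for $v=0$. The arcs fit together except at answers.

For $i=1,2$, put $\beta_i=\max\{0,1-8\|\nu_i\|\}$. If $\nu_i$ is undefined,
both $\beta_i$ and $\beta_i\nu_i$ are taken to be zero. Put $\beta_3=1$ and
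\[
 \theta_1=[1-t],\qquad\theta_3=[t-4],\qquad\theta_2=1-\theta_1-\theta_3.
\]
Define
\[
 \beta=\sum_{i=1}^3\theta_i\beta_i,\qquad
 G(z)=\Bigl(\sum_{i=1}^3\theta_i\beta_i\nu_i,\ \ 1-2\beta\Bigr).
\]
Let $Q=\prod_jQ_j$ be the box $[-1,M]^{2k}\times[-4,4]\times[-4,6]$.

\begin{lemma}
\label{Field}
If $\bigl|z_j-[z_j+G_j(z)]_{Q_j}\bigr|\leq1/100$ for all $j$, then $y$ or $y'$
represents an answer.
\end{lemma}

\begin{proof}
We first show that $\|G(z)\|\leq1/100$. If $\beta_1$ or $\beta_2$ is positive,
then $(y,y')$ is within $1/8$ of $[0,M-1]^{2k}$ and $|s|<3+1/8$. Suppose that
one of the coordinates of $(y,y',s)$ is beyond an end of its interval $Q_j$, or
within $1/2$ of that end. Then $\beta_1=\beta_2=0$, so $G_j$ is the
corresponding coordinate of $\theta_3\nu_3$, which does not point outwards. The
last coordinate of $G$ equals $1$ for $t\leq-7/2$ and $-1$ for $t\geq5$.
Consequently, if $G_j(z)>1/100$, then $z_j$ is more than $1/2$ below the upper
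end of $Q_j$, and $[z_j+G_j(z)]_{Q_j}>z_j+1/100$. The case $G_j(z)<-1/100$ is
symmetric. Both contradict the assumption.

Now suppose that neither $y$ nor $y'$ represents an answer. We claim that
\begin{equation}
\label{Overlap}
 \theta_i>0,\quad\theta_j>0,\quad\|\nu_i\|<1/8
 \quad\Longrightarrow\quad\nu_j\text{ is defined and }\nu_j=\nu_i.
\end{equation}
For $i\neq j$ there are two cases.

\smallskip
\noindent\textit{Case 1: $0<t<1$ and $\{i,j\}=\{1,2\}$.}
The last coordinate of $\nu_i$ shows that $|s|$ is within $1/8$ of $3$. If
$s>0$, then $\tau=0$, both $y$ and $y'$ represent the same $u$, and
$\nu_1=\nu_2=(u-y,u-y',3-s)$.

Let $s<0$, so that $\tau=1$. If $i=1$, then $y$ represents some $u$ and $y'$
represents $v=\sigma(u)$. As $u$ is not an answer, $\pi(v)=u$. Moreover
$v\neq0$, since otherwise $u=0$ and $\sigma(0)=0$. If $i=2$, then $y'$
represents some $v$, which is nonzero because $s<0$, and $y$ represents
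$u=\pi(v)$. As $v$ is not an answer, $\sigma(u)=v$. In both situations
$\nu_1=\nu_2=(u-y,v-y',3-|s|)$.

\smallskip
\noindent\textit{Case 2: $4<t<5$ and $\{i,j\}=\{2,3\}$.}
If $i=2$, then $v=0$, since otherwise $\mu_v>4$. If $i=3$, then $y'$ again
represents $0$. As $\pi(0)=0$, we get $\nu_2=\nu_3$. This proves
\eqref{Overlap}.

\smallskip
The last coordinate of $G$ gives $|\beta-1/2|\leq1/200$. So some
$\theta_i\beta_i$ is positive. By \eqref{Overlap}, the vectors $\nu_i$ with
$\theta_i\beta_i>0$ all equal one vector $\nu$. Then $G=(\beta\nu,1-2\beta)$,
and hence $\|\nu\|<1/40$. By \eqref{Overlap} again, every $i$ with $\theta_i>0$
has $\nu_i=\nu$, and thus $\beta_i\geq4/5$. So $\beta\geq4/5$, a contradiction.
\end{proof}

\begin{proposition}
\label{LineToGame}
Given modules for $\sigma$ and $\pi$ with $q\geq k$ equations in total, one can
construct in time $(qM)^{O(1)}$ a listed game with $O(q)$ players, each
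solution of which yields an answer. Its coalitions have at most four players,
and at most three if the modules are simple.
\end{proposition}

\begin{proof}
We build a system containing the variables $z=(y,y',s,t)$, the module for
$\sigma$ with input $y$, and the module for $\pi$ with input $y'$. We add
$O(k)$ simple equations that evaluate the formula for $G$, one binary operation
at a time, with the following conventions.
\begin{itemize}
\item The vectors $u$ and $v$ are replaced by $\rho(y)$ and $\rho(y')$, taken
coordinatewise. The vectors $\sigma(u)$ and $\pi(v)$ are replaced by the
outputs of the modules.
\item The number $\mu_v$ is computed as
$s+[\max_j\rho(y'_j)]\cdot(\max\{|s|,t\}-s)$.
\item In $\beta_1$, the norm $\|\nu_1\|$ is replaced by the maximum of this
norm and the numbers $\operatorname{dist}(y_j,W)$. The same is done in
$\beta_2$, with $y'$.
\end{itemize}
Call the result $\widehat G$. Close the system by the equations
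$z_j=[z_j+\widehat G_j]_{Q_j}$.

All operations are $M^{O(1)}$-Lipschitz on $I^2$. Outside the modules, each
path of the computation of $\widehat G$ contains $O(k)$ binary maxima, which
are $1$-Lipschitz, and $O(1)$ other operations.

Consider an $\varepsilon$-solution, where $\varepsilon=(kM)^{-C'}$ for a large
absolute constant $C'$. Then $z$ is within $\varepsilon$ of $Q$. If $y$
represents a vector of words, the module for $\sigma$ is accurate within
$\varepsilon$, the exact intermediate values lie in $I$, and the conventions do
not change $\beta_1$ or $\nu_1$. So $\beta_1$ and $\beta_1\nu_1$ are computed
within $kM^{O(1)}\varepsilon$.

If $y$ represents no such vector, then some $\operatorname{dist}(y_j,W)$
exceeds $1/4$. The computed $\beta_1$ is then within $\varepsilon$ of zero,
whatever the module returns. The computed $\beta_1\nu_1$ is within
$(R+1)\varepsilon$ of zero, because all variables lie in $I$.

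The same holds for $y'$. Hence $\|\widehat G-G(z)\|\leq kM^{O(1)}\varepsilon$
in every case, and Lemma~\ref{Field} applies. Rounding $y$ and $y'$ and testing
both gives an answer. Proposition~\ref{SystemToGame} turns the system into the
required game.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Reduction}]
Put $L=\lceil N/k\rceil$ and $M=2^L$. The vertices of the instance have
$d\leq N\leq kL$ bits. Pad them with zeros, and extend $\sigma$ and $\pi$ to
$\{0,1\}^{kL}=W^k$ by fixing all other strings. This creates no new answers,
and the extended maps have circuits with $O(kL)$ gates. Apply
Lemma~\ref{Modules} and Proposition~\ref{LineToGame}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Lower}]
For the first assertion, fix a large $n$. Take $k=\lfloor n/C\rfloor$ for
coalitions of size four, and $k=\lfloor n/(C\log n)\rfloor$ for coalitions of
size three. Pad the game of Theorem~\ref{Reduction} to $n$ players by adding
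singletons. An algorithm with running time $O(m^a)$, $a\geq1$, then solves
\EOL{} in time $O(2^{C''aN/k})$, where $C''$ is an absolute constant. By (H1),
$a>\delta_0k/C''$. This gives both bounds.

For the second assertion, choose $D$ with $D\xi>c_0$, and take
$k=\lceil\log^DN\rceil$. Then $n=O(k\log k)$ and $\log m=O(N/k)$. The supposed
algorithm would solve \EOL{} in a time whose logarithm is
\[
 \log^{O(1)}N+O(Nk^{-\xi}\log k)=O(N/\log^{c_0}N),
\]
contrary to (H2).
\end{proof}

\begin{remark}
In the computational form of Scarf's core theorem used in \cite{Kintali}, the
grand coalition can attain every $x$ for which (B) and (C) can be satisfied. A
core point of this balanced game satisfies (F), and linear programming supplies
its weights. So Theorem~\ref{Lower} also applies to finding a core point of a
balanced game given in this form.
\end{remark}

\section{Proofs of Theorems~\ref{Upper} and~\ref{Equivalence}}
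\label{sec:Upper}

\begin{proof}[Proof of Theorem~\ref{Upper}]
For fixed $n\geq3$, the volume of a union of $m$ lower orthants inside a box in
$\mathbb{R}^n$ can be computed in time $m^{n/3}\log^{O(1)}m$ \cite{Chan}.
Replacing lattice points by unit cubes, we can count the lattice points of such
a union in the same time.

Let $Z$ be the set of integer vectors that violate (F). For a coalition $S$,
let $Z_S$ be the set of integer vectors $x$ such that $x_S\leq v_e$ for some
$e$ with $S_e=S$. Any union of some of these sets is a union of at most $2m$
lower orthants. Call a family $\mathcal B$ of coalitions \emph{balanced} if
$\one_{[n]}\in\operatorname{cone}\{\one_S:S\in\mathcal B\}$. An integer vector
belongs to a solution exactly when it lies in
$X_{\mathcal B}=\bigcap_{S\in\mathcal B}Z_S\setminus Z$ for some balanced
$\mathcal B$. For every box $K$ of lattice points,
\[
 |K\cap X_{\mathcal B}|=\sum_{\mathcal C\subseteq\mathcal B}(-1)^{|\mathcal C|}
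 \Bigl|K\setminus\Bigl(Z\cup\bigcup_{S\in\mathcal C}Z_S\Bigr)\Bigr|.
\]
The number of families depends only on $n$. A solution exists with
$x\in\{0,\ldots,m\}^n$, so we find a balanced $\mathcal B$ for which this box
meets $X_{\mathcal B}$. Bisecting the box $O(n\log m)$ times locates a point of
$X_{\mathcal B}$. One pass through the list then finds the outcomes that carry
the weights.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Equivalence}]
The first statement implies the second. The second implies the third by
Proposition~\ref{LineToGame}, since table circuits give simple modules. To
deduce the first from the third, we implement Scarf's algorithm by table
circuits. We may assume $m>n\geq2$. Below, $f(n)$ denotes various functions
of~$n$.

\medskip
\noindent\textbf{Part 1: The directed graph.}
Number the singletons $1,\ldots,n$. For each player $i$, order all outcomes
from lowest to highest as follows. The singleton $i$ comes first. Next come the
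other outcomes containing $i$, by nondecreasing payoff. Then come the outcomes
not containing $i$, with the singletons last. Write $\min_i$ for the minimum in
this order.

A set $O$ of $n$ outcomes is \emph{primitive} if no outcome is above $\min_iO$
in the $i$th order for all $i$. In that case $i\mapsto\min_iO$ is a bijection
onto $O$. Fix a generic vector $c$ so close to $\one_{[n]}$ that every cone of
$0/1$ vectors containing $c$ contains $\one_{[n]}$. A set $B$ of $n$ outcomes
is a \emph{feasible basis} if the cone of the vectors $\one_{S_e}$, $e\in B$,
contains $c$.

A primitive feasible basis $B$ gives a solution. Indeed, $\min_iB$ contains
$i$, and we let $x_i$ be its payoff to $i$. Primitivity gives (F), and the
coefficients of $\one_{[n]}$ in the basis satisfy (B) and (C).

We use the two pivot lemmas of Scarf \cite{Scarf}.
\begin{itemize}
\item An outcome outside a feasible basis can replace exactly one of its
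members so that the basis stays feasible. This replacement preserves the sign
of the determinant.
\item A member $e$ of a primitive set $O$ has exactly one replacement that
keeps the set primitive, unless $O\setminus\{e\}$ consists of singletons. In
that case $O$ is the only primitive set containing $O\setminus\{e\}$. To find
the replacement, note that one member of $O\setminus\{e\}$ is its minimum in
two orders. Let $i$ be the one of these in which it was already the minimum of
$O$. The replacement is the highest outcome in the $i$th order among those
above $\min_j(O\setminus\{e\})$ in every order $j\neq i$.
\end{itemize}
A \emph{state} consists of a feasible basis $B=(1,e_2,\ldots,e_n)$ and a
primitive set $O=(e,e_2,\ldots,e_n)$ with $e\neq1$. The \emph{initial} state
has $B=(1,\ldots,n)$, and its $e$ is the highest outcome outside $B$ in the
first order. The \emph{first move} brings $e$ into $B$, and the \emph{second
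move} replaces $e$ in $O$. Only the second move of the initial state is
impossible. Every other move either produces a primitive feasible basis or
leads to another state, from which the same move leads back.

We orient the moves in the standard way; compare \cite{Kintali}. The sign of a
state is the sign of $\det B$ times the sign of the permutation that sends $i$
to the position of $\min_iO$. It does not depend on the order of
$e_2,\ldots,e_n$. Each move between states preserves the sign of the
determinant and changes the permutation by a transposition. Direct the first
moves away from the states that have the sign of the initial state, and the
second moves away from the other states.

All indegrees and outdegrees are then at most one. The initial state is a
source, unless its first move already solves the game. Any other end of a path
is one move away from a solution. Encode a state by $e$ and the sorted list
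$e_2,\ldots,e_n$, and exchange the code of the initial state with $0$. Let
$\sigma$ and $\pi$ follow the outgoing and the incoming edge. They fix a code
if that edge is absent or the code is invalid.

\medskip
\noindent\textbf{Part 2: The circuits.}
A comparison in one of the orders is a table look-up. Feasibility, determinants
and the first move depend only on the coalitions involved. Over an alphabet of
size at least $f(n)$, they take $f(n)$ look-ups. The second move and the test
for primitivity reduce to the following query. Given $i$ and a threshold in
each of the other orders, find the highest outcome in the $i$th order among
those above all thresholds.

We answer it with a range tree of large degree \cite{BentleyMaurer}. Let
$b=\lceil m^{1/n}\rceil+1$. Sort a set $X$ of outcomes decreasingly in one
order. Its elements above a threshold form a prefix of length less than $b^n$.
The expansion of this length in base $b$ splits the prefix into at most $n$
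\emph{pieces}, with positions of the form
\[
 (ub^{r+1},\ ub^{r+1}+wb^r],\qquad 0\leq r<n,\quad 1\leq w<b.
\]
Each element of $X$ lies in at most $nb$ pieces. Apply this to the set of all
outcomes and one order, then to each piece and the next order, and so on
through the $n-1$ orders other than the $i$th. At most
$nm(nb)^{n-1}\leq f(n)m^2$ nonempty sets arise. Number them, and give the empty
set a number too.

The $j$th piece of a prefix is a function of the number of the set and of the
threshold, so it is given by a table. With $f(n)$ look-ups, we express the
outcomes above all thresholds as a union of at most $n^{n-1}$ numbered sets. We
look up the highest element of each, and compare.

Thus $\sigma$ and $\pi$ have table circuits with $f(n)$ gates over an alphabet
of size $f(n)m^2$. The tables can be built in time $f(n)m^{O(1)}$, and the
third statement implies the first.
\end{proof}

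\section{Bimatrix games with few rows}
\label{sec:Nash}

The passage from cooperative games to bimatrix games by exponentiating the
payoffs goes back to Scarf \cite{Scarf}. We only need to observe that it
preserves the number of rows.

\begin{proof}[Proof of Corollary~\ref{Nash}]
Take a listed game with coalitions of size at most four. Let the rows be its
players and the columns its outcomes. If $i\in S_e$, the row player receives
$1$ and the column player pays $5^{-v_{e,i}}$. Otherwise both payoffs are zero.
The encoding length is $O(nm^2)$.

Let $(p,q)$ be a Nash equilibrium. The cost of column $e$ is
$\sum_{i\in S_e}p_i5^{-v_{e,i}}$. Let $\mu$ be the least cost, which is
attained whenever $q_e>0$. A row $i$ with $p_i>0$ maximizes
$\sum_{e:\,i\in S_e}q_e$. So it belongs to an outcome with $q_e>0$, and hence
$\mu>0$. The singleton columns now give $p_i\geq\mu>0$ for all $i$. All rows
therefore have the same payoff, and a positive multiple $\lambda$ of $q$
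satisfies (B).

Let $x_i$ be the least payoff of $i$ in a used outcome. Then (C) holds, and
$p_i5^{-x_i}\leq\mu$. An outcome violating (F) would have $v_{e,i}\geq x_i+1$
for all $i\in S_e$. Its cost would be at most $4\mu/5$, which is impossible. So
$(x,\lambda)$ is a solution, and Theorem~\ref{Lower} applies.
\end{proof}

\section{Discussion and conclusion}
\label{sec:End}

Linear duality and Scarf's lemma follow from the same covering argument, but
under (H1) their costs in fixed dimension differ sharply. The exponent of the
number of constraints is $1$ in the linear case. It is $\Theta(n)$ for listed
games with coalitions of size four, whose perturbations have four affine
pieces. For listed games the exponent is bounded when coalitions have two
members, and under (H1) it is unbounded when they have three.

Two questions remain. The first is whether the logarithm can be removed for
coalitions of size three. Lemma~\ref{Gather} uses a maximum of many
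nonmonotone functions, and this is the only place where a fourth member is
needed. The second is whether the constant $1/3$ in Theorem~\ref{Upper} can be
lowered. That algorithm counts solutions and uses topology only to know that
one exists, so an algorithm that follows the degree of the cover might do
better.

\section*{Declaration on the use of AI}

This paper was written by an AI system.

\end{document}
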